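\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cM}{{\cal M}}
\newcommand{\bS}{{\bf S}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent Proof:}{\hfill$\Box$\par\medskip}

\title{A Tur\'an-Type Formula for the VC Dimension of
Markov Networks and Log-Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly positive Markov network whose cliques have at most $k$ nodes is a
$k$-factor log-linear model. Herrmann and Janzing penalize such a network by
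a bound on the VC dimension of all $k$-factor models. We determine how far
this bound can be lowered. For fixed $k\ge2$ and $n\to\infty$ binary
variables, the networks form a class of VC dimension $(2+o(1))(n/k)^k$. This
is twice the number of parameters of the largest one. More generally, if the
$k$-variable interactions may form any hypergraph in a monotone class of
Tur\'an density $\pi$, the VC dimension is $(\min\{1,2\pi\}+o(1))\binom nk$.
In particular, triangle-free networks have asymptotically the VC dimension
of all pairwise models. The leading constant is reached to any given accuracy
by a bounded number of relabelled copies of one model. The results extend to
finite alphabets of comparable sizes.
\end{abstract}

{\bf Key words:} Markov network, VC dimension, model selection, Tur\'an
density, induced matchings

\section{INTRODUCTION}

Imagine an investigator who studies $n$ discrete features. She does not know
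which of them influence each other directly, but she is prepared to assume
that no $k+1$ of them all do. Her hypotheses are then the Markov networks
whose cliques have at most $k$ nodes. She would like to know how complex this
class is, and whether she has gained anything over the weaker assumption that
no interaction involves more than $k$ features.

Herrmann and Janzing (2003) proposed the clique size as a parameter for
ordering model classes, and the VC dimension as the measure of their
complexity. They pass from the networks to the larger class of all $k$-factor
models and bound its VC dimension by a number $h_k$, which is $2^k\binom nk$
for binary variables. This number determines the penalty in their selection
criterion. They close by suggesting that prior knowledge could be used to
refine the classes.

Part of $h_k$ is easily removed. The VC dimension of a vector space of
functions, thresholded at zero, is its dimension (Dudley 1978; see Anthony
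1995 for polynomials on the cube). This replaces $h_k$ by
$(1+o(1))\binom nk$. On the other hand, by the theorem of Zykov (1949), the
largest network with cliques of size at most $k$ has only $(1+o(1))(n/k)^k$
parameters. Its graph is $k$-partite and can be described by $O(n)$ bits. One
might therefore expect that the choice of the graph is negligible and that
the VC dimension is $(1+o(1))(n/k)^k$.

In this article we show that, for every fixed $k\ge2$, it is twice as large.
The same doubling occurs for every restriction on the $k$-variable
interactions that is preserved by renaming variables and by deleting
variables or interactions. If the restriction admits a fraction $\pi$ of all
interactions, it retains a fraction $\min\{1,2\pi\}+o(1)$ of the VC dimension.
Throughout, $k$ is fixed, $n$ tends to infinity, and the alphabet sizes are
within a fixed factor of each other.

Let us relate this to earlier work. Nakamura et al.\ (2005) bounded the
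dimension of classifiers given by a fixed Bayesian network. For unknown
graphs, upper bounds on VC dimensions were obtained by Janzing and Herrmann
(2003), who embed all models in one vector space, and by Devroye, Mehrabian
and Reddad (2020), who count the graphs. Our upper bound is also of the
counting kind. It combines the standard estimate for unions (see e.g.\
Aaronson, Lee and Li 2026, Lemma~2) with hypergraph containers (Balogh,
Morris and Samotij 2015, Saxton and Thomason 2015).

The new part is the lower bound. The number two goes back to Cover (1965): a
$d$-dimensional space realizes \emph{most} labellings of $(2-\eps)d$ points in
general position. For subspaces that can be chosen freely, one can also get
\emph{all} labellings. By Gordan's theorem of the alternative, a generic
$d$-dimensional subspace of $\R^{2d}$ and its orthogonal complement suffice.
Our spaces cannot be chosen freely. They are spanned by prescribed indicator
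functions, and they overlap heavily. For instance, two balanced complete
bipartite graphs on the same nodes share at least half of their edges. Only
the points are at our disposal. We know of no earlier lower bound for these
classes that exceeds the number of parameters in the leading order.

Section~\ref{sec:models} defines the model classes and places Markov networks
among them. Section~\ref{sec:upper} gives the upper bound. In
Section~\ref{sec:matrix} we construct a matrix which attains Cover's factor on
every labelling when only a random set of its columns may be used.
Section~\ref{sec:place} places many copies of this matrix inside a log-linear
model. The formula and its consequences follow in Section~\ref{sec:result}.

\section{LOG-LINEAR MODELS WITH\\ UNKNOWN STRUCTURE}
\label{sec:models}

\subsection{Terms and Parameters}

Write $[n]=\{1,\dots,n\}$. The variable $X_i$ takes values in
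$\Omega_i=\{0,1,\dots,w_i\}$ with $w_i\ge1$. Put $\Omega=\times_i\Omega_i$ and
$W=\sum_iw_i$. We fix an integer $k\ge2$ and a number $\kappa\ge1$, and assume
throughout that
\begin{equation}\label{eq:kappa}
w_i\le\kappa w_j\qquad\text{for all }i,j.
\end{equation}
This covers bounded alphabets and equal alphabets of any size. Every $o(1)$
refers to $n\to\infty$ and is uniform over the alphabets satisfying
(\ref{eq:kappa}).

An \emph{atom} is a condition $x_i=a$ with $a\ne0$. There are $W$ atoms, and a
uniformly random atom belongs to a given variable with probability at most
$\kappa/n$. A \emph{term} is a set of atoms belonging to distinct variables.
We identify it with the indicator function of the event that all its atoms
hold. The terms, including the empty one, form a basis of the real functions
on $\Omega$. A strictly positive distribution $P$ is a $k$-factor distribution
exactly if the expansion of $\ln P$ uses only terms with at most $k$ atoms.
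The number of \emph{$k$-terms}, those with exactly $k$ atoms, is
\[
D:=\sum_{e\subseteq[n],\,|e|=k}\ \prod_{i\in e}w_i=(1+o(1))\frac{W^k}{k!}\,.
\]
There are $o(D)$ smaller terms. For binary variables $W=n$ and $D=\binom nk$.

A \emph{$k$-graph} $H$ on $[n]$ is a family of $k$-subsets of $[n]$, called
edges. Its \emph{density} is $|H|/\binom nk$. A $k$-term \emph{belongs to} $H$
if its variables form an edge of $H$.

\begin{definition}
Let $V_0(H)$ be the span of the constants and the $k$-terms belonging to $H$.
Let $V(H)$ be the span of $V_0(H)$ and all terms with fewer than $k$ atoms. We
write $\cP_0(H)$ and $\cP(H)$ for the sets of strictly positive distributions
whose logarithms lie in $V_0(H)$ and $V(H)$, respectively.
\end{definition}
\textit{Remark:} The usual hierarchical model generated by $H$ lies between
these two sets. We prove lower bounds for $\cP_0$ and upper bounds for $\cP$,
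so the treatment of the lower-order interactions will not matter.

\subsection{Prior Knowledge and Markov Networks}
\label{sec:markov}

\begin{definition}
A class $\cC$ of $k$-graphs is \emph{monotone} if it is closed under
isomorphism and under deletion of edges and vertices, and has members with
arbitrarily many vertices. Let $\cC_n$ be the set of its members on $[n]$ and
$\pi_n$ their largest density. The \emph{Tur\'an density} of $\cC$ is
$\pi=\lim_n\pi_n$. A set $\cQ$ of distributions on $\Omega$ is a \emph{model
class for $\cC$} if
\[
\bigcup_{H\in\cC_n}\cP_0(H)\ \subseteq\ \cQ\ \subseteq\
\bigcup_{H\in\cC_n}\cP(H)\,.
\]
\end{definition}
\textit{Remark:} Deleting a random vertex preserves the expected density.
Hence $\pi_n$ is nonincreasing and the limit exists.
\medskip

For $r\ge k$ let $\cM_{k,r}$ be the set of strictly positive $k$-factor
distributions whose Markov graph has no clique with more than $r$ nodes. By
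the Hammersley--Clifford theorem (Lauritzen 1996), a strictly positive $P$ is
Markov with respect to a graph exactly if every term in the expansion of
$\ln P$ lives on a clique of that graph. Thus $\cM_{k,k}$ consists of all
strictly positive Markov networks with cliques of size at most $k$.

Associate with a $k$-graph the graph that joins two vertices whenever they lie
in a common edge. The $k$-graphs for which this graph has no clique with $r+1$
nodes form a monotone class, and $\cM_{k,r}$ is a model class for it. Zykov
(1949) showed that the balanced complete $r$-partite graph has the most
$k$-cliques among all graphs of the same order without an $(r+1)$-clique. The
Tur\'an density is therefore
\begin{equation}\label{eq:zykov}
\pi=\frac{r(r-1)\cdots(r-k+1)}{r^k}\,.
\end{equation}

\section{CALCULATING THE VC DIMENSION}

We use the same notion of VC dimension as Herrmann and Janzing.

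\begin{definition}
A set of points of $\Omega$ is \emph{shattered} by $\cQ$ if each of its subsets
is cut out by a set $\{P\ge\mu\}$ with $P\in\cQ$ and $\mu\in\R$. The largest
size of a shattered set is $\VC(\cQ)$.
\end{definition}
\textit{Remark:} For $\cP(H)$ the sets $\{P\ge\mu\}$ are exactly the sets
$\{f\ge0\}$ with $f\in V(H)$, and likewise for $\cP_0(H)$. Indeed, take $P$
proportional to $e^{cf}$ with $c>0$. As $c\to0$ this distribution becomes
uniform. Imposing a floor $P\ge\lambda$ with $\lambda<1/|\Omega|$, as their
selection criterion does, therefore changes none of our results.

\subsection{The Upper Bound}
\label{sec:upper}

We need the following form of the container theorem (Saxton and Thomason
2015, Theorem 2.3).

\begin{theorem}\label{theo:cont}
Let $F$ be a $k$-graph with $t$ vertices and at least two edges, and let
$\eta>0$. For large $n$ there is a family of $2^{o(n^k)}$ $k$-graphs on $[n]$,
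each with at most $\eta n^t$ copies of $F$, such that every $k$-graph on $[n]$
without a copy of $F$ is contained in one of them.
\end{theorem}

\begin{lemma}\label{lem:upper}
Let $\cC$ be monotone with Tur\'an density $\pi$, and let $\cQ$ be a model
class for $\cC$. Then
\[
\max_{H\in\cC_n}\dim V(H)=(\pi+o(1))D,\qquad
\VC(\cQ)\le(\min\{1,2\pi\}+o(1))D .
\]
\end{lemma}

\begin{proof}
Fix $\eps>0$ and $t$ with $\pi_t\le\pi+\eps$ and $\eps\binom tk\ge1$. Let $\cF$
be the set of $k$-graphs on $[t]$ of density greater than $\pi+\eps$. No member
of $\cC$ contains one of them. Apply Theorem~\ref{theo:cont} to each $F\in\cF$,
with $\eta$ so small that $t!\,\kappa^t|\cF|\eta\le\eps$, and form all
intersections of one container for each $F$. We get $J=2^{o(n^k)}$ $k$-graphs
such that every member of $\cC_n$ lies in one of them. In each of them at most
$|\cF|\eta n^t$ sets of $t$ vertices have density greater than $\pi+\eps$.

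Let $C$ be one of these $k$-graphs, and draw $t$ atoms independently and
uniformly. With probability at least $1-\eps-o(1)$ their variables are distinct
and span density at most $\pi+\eps$ in $C$. By symmetry, the first $k$ atoms
form a term belonging to $C$ with probability at most $\pi+2\eps+o(1)$. Hence
$\dim V(C)\le d$ for some $d=(\pi+2\eps+o(1))D$. Conversely, a random
relabelling of a densest member of $\cC_n$ has on average $\pi_nD$ $k$-terms.
This proves the first assertion.

Suppose that $N>2d$ points are shattered. The sets $\{f\ge0\}$ with $f\in V(C)$
have VC dimension at most $d$. The lemma of Sauer (1972) and Hoeffding's
inequality give
\[
2^N\le J\sum_{i\le d}\binom Ni\le J\,2^Ne^{-(N-2d)^2/(2N)} .
\]
Thus $N-2d\le\sqrt{2N\ln J}$, and so $N\le2(\sqrt d+\sqrt{\ln J})^2
=(2\pi+4\eps+o(1))D$. Finally, all the spaces lie in one space of dimension
$(1+o(1))D$, which also bounds $N$.
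\end{proof}

\subsection{A Matrix with Missing Columns}
\label{sec:matrix}

We first solve an idealized problem. Think of the rows of a matrix as points,
of its columns as terms, and of a random set $S$ of columns as the terms
offered by a randomly relabelled model. We say that $S$ \emph{realizes} a sign
vector $y$ if some linear combination $f$ of the columns in $S$ satisfies
$y_if_i>0$ for all $i$.

\begin{lemma}\label{lem:matrix}
Let $0<p\le1/2$ and $\delta>0$. There are an integer matrix $A$ with $s$ rows
and $t$ columns, where $(2p-\delta)t\le s\le t$, and a random set
$S\subseteq[t]$ containing each column with probability $p$, such that
\[
\Pr(S\text{ realizes }y)\ge1-\delta\qquad\text{for every }y\in\{\pm1\}^s .
\]
\end{lemma}
\textit{Remark:} The columns are not chosen independently. The proof uses
entries of rapidly growing size, a device familiar from unions of oriented
matroids (Lawrence and Weinberg 1981).
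\medskip

\begin{proof}
\emph{Parameters.} Let $\alpha<\min\{p/4,\delta\}$ be the reciprocal of a large
integer, and put $M=\alpha^{-3}$. Choose an integer $L$ with
\begin{equation}\label{eq:L}
\exp\bigl(-\alpha^{2M}L/(4M^2)\bigr)\le\delta ,
\end{equation}
and put $B=L/\alpha$ and $C=B+2L$. Only now choose a large integer $v$, and put
\[
g=\lfloor(2p-4\alpha)v\rfloor\le v,\qquad u=\lceil(p-\alpha)v\rceil .
\]
The matrix has $B$ \emph{bands} of $g$ rows and $C$ \emph{groups} of $v$
columns. For small $\alpha$ and large $v$ the ratio $s/t=Bg/(Cv)$ lies between
$2p-\delta$ and $1$.

The groups contribute to $S$ independently. With probability $\alpha$ a group
is \emph{full} and contributes all its columns. Otherwise it contributes $u$
columns chosen uniformly. For large $v$ a column lies in $S$ with probability
$\alpha+(1-\alpha)u/v\le p$. We may afterwards add columns at random to make
this probability exactly $p$.

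\emph{One band and one group.} Let $G$ be the $g\times v$ matrix with entries
$G_{ij}=i^j$. If $y\in\{\pm1\}^g$ has $c$ sign changes, then any $c+1$ columns
of $G$ realize $y$. To see this, take a nonzero polynomial with the given $c+1$
exponents that vanishes at the $c$ half-integers where $y$ changes sign. By
Descartes' rule these are all its positive roots, and they are simple. So the
polynomial or its negative has the signs $y$.

Call $y$ \emph{rough} if it has at least $u$ sign changes. Any $u$ columns
realize a vector that is not rough, and all $v$ columns together realize every
vector. Since $u-g/2\ge\alpha v$, Hoeffding's inequality shows that a uniformly
random vector is rough with probability at most $e^{-2\alpha^2v}$.

Draw $\sigma_1,\dots,\sigma_C\in\{\pm1\}^g$ independently and uniformly. The
probability that, for some $y$, at least $\alpha^{-2}$ of the coordinatewise
products $\sigma_by$ are rough is at most
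$2^v\,C^{\alpha^{-2}}e^{-2v}$. This is less than $1$ for large $v$. We fix the
$\sigma_b$ so that this happens for no $y$.

\emph{The matrix.} The submatrix of $A$ in band $a$ and group $b$ is
\[
K^{2ab}\,\operatorname{diag}(\sigma_b)\,G ,
\]
where $K$ is a large integer. Let $y=(y_1,\dots,y_B)$ be a sign vector, divided
into bands. Call the pair $(a,b)$ a \emph{defect} if $\sigma_by_a$ is rough. We
claim that $S$ realizes $y$ whenever there are groups
\begin{equation}\label{eq:path}
b_1<\dots<b_B\quad\text{such that $b_a$ is full if $(a,b_a)$ is a defect.}
\end{equation}
In that case there is, for each $a$, a vector $\theta_a$ supported on the
columns of $S$ in group $b_a$ such that
$\operatorname{diag}(\sigma_{b_a})G\theta_a$ has the signs $y_a$. Define
$\gamma_1=0$ and $\gamma_{c+1}=\gamma_c+(2c+1)(b_{c+1}-b_c)$. Give group $b_c$
the coefficients $K^{-\gamma_c}\theta_c$, and give all other groups zero
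coefficients. In band $a$, group $b_c$ then carries the factor
$K^{2ab_c-\gamma_c}$. From $c$ to $c+1$ the exponent changes by
\[
(2a-2c-1)(b_{c+1}-b_c),
\]
so it has a unique maximum at $c=a$. For large $K$ band $a$ therefore has the
signs $y_a$. There are finitely many choices of $y$, $S$ and $(b_a)$, so one $K$
serves for all of them. This proves the claim.

\emph{Finding the groups.} Fix $y$. There are at most $\alpha^{-2}B=ML$
defects, so at most $L$ groups occur in more than $M$ defects. Let
$\beta(1)<\dots<\beta(B+L)$ be groups that occur in at most $M$ defects each.
For $j\in[L]$ define \emph{lane} $j$ as the set of pairs $(a,\beta(a+j))$ with
$a\in[B]$. Let $F_j$ be the set of groups occurring in the defects of lane $j$.
None of this depends on $S$.

The lanes are disjoint. Hence at least $L/2$ of them have $|F_j|\le2M$, and each
group lies in at most $M$ of the sets $F_j$. A set $F_j$ of size at most $2M$
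thus meets fewer than $2M^2$ others. Greedily we find at least $L/(4M^2)$ lanes
whose sets $F_j$ are pairwise disjoint and of size at most $2M$. For these lanes
the events ``all groups in $F_j$ are full'' are independent, and each has
probability at least $\alpha^{2M}$. By (\ref{eq:L}) one of them occurs with
probability at least $1-\delta$. Then $b_a=\beta(a+j)$ satisfies
(\ref{eq:path}).
\end{proof}

Terms take only the values $0$ and $1$, so the large entries have to be removed.
We can do this at a small cost if we allow a few rows to remain undecided. For a
given matrix define the \emph{loss} $\ell(S,y)$ as the smallest fraction of zero
entries in a combination $f$ of the columns in $S$ with $y_if_i\ge0$ for all
$i$. The choice $f=0$ is always admissible.

\begin{lemma}\label{lem:binary}
Let $0<p\le1/2$ and $0<\delta<1$. There are a matrix $A\in\{0,1\}^{s\times t}$
with $(2p-\delta)t\le s\le t$ and a random set $S\subseteq[t]$ containing each
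column with probability $p$, such that $\E\,\ell(S,y)\le\delta$ for every
$y\in\{\pm1\}^s$.
\end{lemma}

\begin{proof}
Take $A'$ and $S'$ from Lemma~\ref{lem:matrix} with $\delta/2$ in place of
$\delta$. Let the integer $b\ge1$ bound the absolute values of the entries of
$A'$, and choose an integer $q$ with $(1-1/q)^b\ge1-\delta/2$.

Call a function $\theta$ on $[q]^b$ \emph{balanced} if it sums to zero on every
axis-parallel line. Every function on $[q-1]^b$ has a balanced extension: with
$e_1,\dots,e_q$ the unit vectors of $\R^q$, extend the indicator of $z$ by
$\bigotimes_{i\le b}(e_{z_i}-e_q)$. For $0\le c\le b$ let $\Gamma_c(z)$ be the
set of points that differ from $z$ in exactly one coordinate, this being one of
the first $c$. A balanced function has total sum zero and satisfies
\begin{equation}\label{eq:eigen}
\sum_{z'\in\Gamma_c(z)}\theta(z')=-c\,\theta(z),\qquad
\sum_{z'\notin\Gamma_c(z)}\theta(z')=c\,\theta(z).
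\end{equation}

The rows of $A$ are the pairs $(i,z)$, with $i$ a row of $A'$ and
$z\in[q-1]^b$. Its columns are the pairs $(j,z')$, with $j$ a column of $A'$ and
$z'\in[q]^b$. Put $c=|A'_{ij}|$. If $A'_{ij}\le0$, the entry is the indicator of
$z'\in\Gamma_c(z)$. Otherwise it is the indicator of $z'\notin\Gamma_c(z)$. Let
$S=S'\times[q]^b$. The bounds on $s/t$ follow from the choice of $q$.

Give column $(j,z')$ the coefficient $\theta_j(z')$, where each $\theta_j$ is
balanced. By (\ref{eq:eigen}), row $(i,z)$ takes the value
$\sum_jA'_{ij}\theta_j(z)$. The vectors $(\theta_j(z))_{j\in S'}$ can be chosen
separately for each $z\in[q-1]^b$. If $S'$ realizes the signs prescribed on the
rows $(\cdot,z)$, we choose a vector that does so. Otherwise we choose zero. For
each $z$ the second case has probability at most $\delta/2$.
\end{proof}

\subsection{From Matrices to Models}
\label{sec:place}

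To produce a row of $A$ we need a point at which prescribed terms equal $1$.
Such a point also switches on every term made of atoms taken from several of
them. The next lemma allows us to confine these unwanted terms to a small set,
which we then leave unused.

\begin{lemma}\label{lem:pack}
Fix $t$ and $0<\xi<1$. For large $n$ there is a set $Z$ of at most $2\xi D$
$k$-terms with the following property. If $E_1,\dots,E_t$ are sets of at least
$\xi D$ $k$-terms each, there are $u_j\in E_j$ on pairwise disjoint sets of
variables such that every $k$-subset of $u_1\cup\dots\cup u_t$ other than
$u_1,\dots,u_t$ lies in $Z$.
\end{lemma}
\textit{Remark:} The idea of obtaining induced matchings by discarding a random
set of edges is due to Frankl and F\"uredi (1987); see also Alon, Moitra and
Sudakov (2013). We need arbitrary prescribed sets $E_j$ and give a direct proof.
\medskip

\begin{proof}
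Put each $k$-term into $Z$ independently with probability $\xi$. Let
$\phi_1,\dots,\phi_k$ be $\{0,1\}$-valued functions of $k$ atoms
$a=(a_1,\dots,a_k)$, where $\phi_i$ does not depend on $a_i$. Consider
\[
\Delta=W^{-k}\sum_a\bigl({\bf 1}[\{a_1,\dots,a_k\}\in Z]-\xi\bigr)\,
\phi_1(a)\cdots\phi_k(a).
\]
Only tuples with a repeated variable contribute to its expectation, which is
therefore $o(1)$. Each of the at most $W^k/k!$ terms changes $\Delta$ by at most
$k!/W^k$. By Hoeffding's inequality, a deviation greater than $W^{-1/3}$ has
probability at most $2\exp(-2W^{k-2/3}/k!)$. There are only $2^{kW^{k-1}}$
choices of the $\phi_i$. We can thus fix $Z$ so that $\Delta=o(1)$ uniformly over
all of them. The choice $\phi_i=1$ gives $|Z|\le2\xi D$.

Now draw $t$ tuples of $k$ atoms, all independently and uniformly. With
probability at least $\xi^t-o(1)$, the $j$-th tuple forms a member of $E_j$ for
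every $j$. Go through the other $k$-subsets of the $kt$ positions one at a time,
and require that the atoms in these positions form a member of $Z$. When we reach
a subset $I$, fix the atoms outside $I$. Each earlier requirement concerns a
$k$-subset different from $I$, so it ignores some position of $I$. The indicator
of all earlier requirements therefore has the form $\phi_1\cdots\phi_k$. Hence the
new requirement multiplies the probability by $\xi$, up to an additive $o(1)$.

All requirements hold with probability at least $\xi^{\binom{kt}k}-o(1)$. Two of
the atoms share a variable only with probability $o(1)$. This proves the lemma.
\end{proof}

The undecided rows will be settled with the help of a few reserved variables.
For this we use a standard argument from hashing (compare Majewski et al.\ 1996).

\begin{lemma}\label{lem:hash}
Let $1\le M\le D$ be an integer. There are maps $h_1,\dots,h_4:[D]\to[M]$ such
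that, on every set of at most $M^2/(20D)$ elements, every real function can be
written as $g_1\circ h_1+\dots+g_4\circ h_4$ with $g_c:[M]\to\R$.
\end{lemma}

\begin{proof}
Choose the maps independently and uniformly. Call a set \emph{stuck} if every
value that any $h_c$ takes on it is taken by that map at least twice on it. Let
$2\le j\le M^2/(20D)$. A random map takes at most $j/2$ values on a given $j$-set
with probability at most
\[
\binom M{\lfloor j/2\rfloor}\Bigl(\frac j{2M}\Bigr)^j
\le\Bigl(\frac{ej}{2M}\Bigr)^{j/2}.
\]
The expected number of stuck $j$-sets is thus at most
\[
\Bigl(\frac{eD}j\Bigr)^j\Bigl(\frac{ej}{2M}\Bigr)^{2j}
\le\Bigl(\frac{e^3}{80}\Bigr)^j<3^{-j}.
\]
These bounds sum to less than $1$, so we can fix maps for which no nonempty set
of the permitted size is stuck. Every such set has an element whose value under
some $h_c$ is not shared. By induction, fit the function on the other elements,
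and then adjust $g_c$ at that value.
\end{proof}

We can now prove the lower bound. It needs only one $k$-graph and a bounded
number of ways to assign the variables to its vertices.

\begin{theorem}\label{theo:lower}
For every $\eps>0$ there are $R$ and $n_0$, depending only on $\eps$, $k$ and
$\kappa$, with the following property. If $n\ge n_0$ and (\ref{eq:kappa}) holds,
then every $k$-graph $H$ on $[n]$ of density $\rho$ has isomorphic copies
$H_1,\dots,H_R$ on $[n]$ with
\[
\VC\bigl(\cP_0(H_1)\cup\dots\cup\cP_0(H_R)\bigr)\ge(\min\{1,2\rho\}-\eps)D .
\]
\end{theorem}

\begin{proof}
We prove this with $8\eps$ in place of $\eps$, and may assume $\eps<1/8$ and
$\rho\ge2\eps$. Let $p$ be the largest integer multiple of $\eps$ with
$p\le\min\{1/2,\rho-\eps\}$. It suffices to shatter $(2p-4\eps)D$ points. As $p$
takes only finitely many values, the constants may depend on it.

\emph{Step 1: reserved variables.} Put $\beta=\eps/(4k\kappa^k)$. A set of at most
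$4\beta n$ variables meets at most a fraction $\eps$ of the $k$-sets and at most a
fraction $\eps$ of the $k$-terms. Outside any such set, $H$ still has density at
least $p$. By averaging we can therefore choose, one after another, four disjoint
sets $T_1,\dots,T_4$ of $\lfloor\beta n\rfloor$ variables, on each of which $H$
has density at least $p$. Put
\[
\beta'=\tfrac12\,p\,(\beta/\kappa)^k,\qquad M=\lceil\beta'D\rceil,\qquad
\gamma=\beta'^2/20 .
\]
For large $n$ each $T_c$ carries at least $M$ terms belonging to $H$. Number $M$
of them by $1,\dots,M$.

Call the variables outside these four sets \emph{free}. They carry
$D'\ge(1-\eps)D$ $k$-terms. Choose a subgraph $H'$ of $H$ on the free variables
whose density there is $p+o(1)$.

\emph{Step 2: the number of copies.} Take $A\in\{0,1\}^{s\times t}$ and $S$ from
Lemma~\ref{lem:binary} with $\delta=\min\{\eps,\gamma/2\}$. Let
$\bS=(S_1,\dots,S_R)$ consist of independent copies of $S$. There are finitely
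many sign vectors, so by the law of large numbers we can fix $R$ with
\begin{equation}\label{eq:R}
\E\max_{y\in\{\pm1\}^s}\frac1R\sum_{i=1}^R\ell(S_i,y)\le2\delta\le\gamma .
\end{equation}
The numbers $s$, $t$ and $R$ do not depend on $n$ or $H$. For each column $j$, the
set $\{i:j\in S_i\}$ equals a given $\tau\subseteq[R]$ with probability
$q_\tau=p^{|\tau|}(1-p)^{R-|\tau|}$.

\emph{Step 3: the copies.} Choose $R$ independent uniform permutations of the free
variables, leaving the reserved ones fixed. Let $H_i$ and $H_i'$ be the images of
$H$ and $H'$. Each $H_i$ contains $H'_i$ and all edges of $H$ inside the sets
$T_c$. The \emph{type} of a $k$-term on the free variables is the set of $i$ for
which it belongs to $H_i'$.

A given term has type $\tau$ with probability $q_\tau+o(1)$. The preimages of two
disjoint $k$-sets form a uniform pair of disjoint $k$-sets, whose law is within
$o(1)$ in total variation of that of two independent $k$-sets. So two terms on
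disjoint variables both have type $\tau$ with probability $q_\tau^2+o(1)$. All but
a fraction $o(1)$ of the pairs of terms are of this kind. By Chebyshev's
inequality we can fix the permutations so that, for every $\tau$, there are
$(q_\tau+o(1))D'$ terms of type $\tau$.

\emph{Step 4: blocks.} Apply Lemma~\ref{lem:pack} to the free variables with
$\xi=\frac\eps4\min_\tau q_\tau$. A \emph{block} for a value
$\bS=(S_1,\dots,S_R)$ is a sequence $(u_1,\dots,u_t)$ as in the conclusion of that
lemma, in which $u_j\notin Z$ and $u_j$ has type $\{i:j\in S_i\}$. For every
possible value $\bS$ we construct
\[
\bigl\lfloor(1-\eps)\Pr(\bS)\,D'/t\bigr\rfloor
\]
blocks, using no term twice. This can be done greedily. All blocks together need
at most $(1-\eps)q_\tau D'$ terms of type $\tau$. At every stage there are thus at
least $(\eps q_\tau-2\xi-o(1))D'\ge\xi D'$ unused terms of type $\tau$ outside
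$Z$, and Lemma~\ref{lem:pack} supplies the next block. The number of blocks lies
between $(1-\eps)D'/t-2^{tR}$ and $D'/t$.

\emph{Step 5: points.} For each block $(u_1,\dots,u_t)$ and each row $a$ of $A$ we
define a point. Let the atoms of all $u_j$ with $A_{aj}=1$ hold, and set the other
free variables to zero. At this point $u_j$ has the value $A_{aj}$. Every term of
another block vanishes there, since otherwise it would be a $k$-subset of
$u_1\cup\dots\cup u_t$ and hence lie in $Z$. The number $N$ of points satisfies
\[
D\ge N\ge\bigl((2p-\eps)(1-\eps)^2-o(1)\bigr)D\ge(2p-4\eps)D .
\]

It remains to set the reserved variables. Number the points and take the maps of
Lemma~\ref{lem:hash}. At point $\nu$, let the atoms of term number $h_c(\nu)$ of
$T_c$ hold, and set the other variables of $T_c$ to zero. Then this is the only
$k$-term on $T_c$ that equals $1$ at the point. Since $\gamma D\le M^2/(20D)$, a
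combination of the numbered terms can take arbitrary prescribed values on any set
of at most $\gamma D$ points. Such a combination lies in every $V_0(H_i)$.

\emph{Step 6: shattering.} Let signs be prescribed at the $N$ points, and fix
$i\in[R]$. In a block for $\bS$, the terms $u_j$ with $j\in S_i$ belong to $H_i$.
Let $y$ be the vector of signs on the points of this block. Some combination of
these terms has no wrong sign there and exactly $s\,\ell(S_i,y)$ zeros. It vanishes
at the points of all other blocks. Let $f_i\in V_0(H_i)$ be the sum of these
combinations over all blocks. By (\ref{eq:R}), the number of points at which $f_i$
vanishes, averaged over $i$, is at most
\[
\sum_{\bS}\frac{\Pr(\bS)D'}t\cdot s\,\max_y\frac1R\sum_{i=1}^R\ell(S_i,y)
\le\gamma D .
\]
Choose $i$ such that $f_i$ vanishes at no more than $\gamma D$ points. By Step 5
there is a $g\in V_0(H_i)$ that equals the prescribed sign at each of them. For
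small $\eta>0$ the function $f_i+\eta g\in V_0(H_i)$ has the prescribed sign at all
$N$ points. In particular the points are distinct, and they are shattered.
\end{proof}

\subsection{The Formula and Its Consequences}
\label{sec:result}

Apply Theorem~\ref{theo:lower} to a densest member of $\cC_n$. Its copies lie in
$\cC_n$ as well. Together with Lemma~\ref{lem:upper} this gives our main result.

\begin{theorem}\label{theo:main}
Fix $k\ge2$ and $\kappa$, and assume (\ref{eq:kappa}). Let $\cC$ be a monotone
class of $k$-graphs with Tur\'an density $\pi$. As $n\to\infty$, every model class
$\cQ$ for $\cC$ satisfies
\[
\VC(\cQ)=\bigl(\min\{1,2\pi\}+o(1)\bigr)D ,
\]
whereas its largest single model has $(\pi+o(1))D$ parameters.
\end{theorem}

Inserting (\ref{eq:zykov}) answers the question of the introduction.

\begin{corollary}\label{cor:markov}
For fixed $r\ge k\ge2$, under assumption (\ref{eq:kappa}),
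\[
\VC(\cM_{k,r})=\Bigl(\min\Bigl\{1,\frac{2\,r(r-1)\cdots(r-k+1)}{r^k}\Bigr\}
+o(1)\Bigr)D .
\]
In particular, the strictly positive Markov networks with cliques of size at most
$k$ have VC dimension $(2+o(1))(W/k)^k$.
\end{corollary}
\textit{Remark:} For these networks on binary variables, the bound
$h_k=2^k\binom nk$ can thus be divided asymptotically by $2^{k-1}k^k/k!$, and by no
larger constant. For three-factor models, the clique sizes $r=3,4,5$ retain the
fractions $4/9$, $3/4$ and $24/25$ of the full VC dimension. From $r=6$ on nothing
is saved in the leading order.
\medskip

For pairwise models there are no intermediate cases. If a monotone class of graphs
omits some bipartite graph, its Tur\'an density is zero (Erd\H{o}s and Stone 1946).
Otherwise it is at least $1/2$.

\begin{corollary}
Let $k=2$, assume (\ref{eq:kappa}), and let $\cQ$ be a model class for a monotone
class of graphs. If that class contains all bipartite graphs, then
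$\VC(\cQ)=(1+o(1))D$. Otherwise $\VC(\cQ)=o(D)$.
\end{corollary}

\section{CONCLUSION}

For a fixed interaction order and alphabets of comparable sizes, we have found the
fraction of the VC dimension that remains under any monotone restriction on the
interactions. It is twice the remaining fraction of the parameters, capped at one.
A selection criterion that assigns one VC dimension to such a class can use this
value, and asymptotically no smaller one.

The result concerns the VC dimension and is not a lower bound on the risk. Indeed,
a union bound over the $R$ models of Theorem~\ref{theo:lower} charges only $\ln R$
for a choice that can almost double their VC dimension. Our statements are
asymptotic, and the proof gives very large values of $R$ and $n_0$. We have not
determined how few copies suffice, what happens when $k$ grows with $n$, or the
order of the VC dimension when the Tur\'an density is zero.

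\section*{REFERENCES}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aaronson, S., Lee, L. L., and Li, J. (2026), ``Sparsity and Out-of-Distribution
Generalization,'' arXiv:2603.07388.

Alon, N., Moitra, A., and Sudakov, B. (2013), ``Nearly Complete Graphs Decomposable
into Large Induced Matchings and Their Applications,'' \emph{J. Eur. Math. Soc.}, 15;
arXiv:1111.0253.

Anthony, M. (1995), ``Classification by Polynomial Surfaces,'' \emph{Discrete Appl.
Math.}, 61.

Balogh, J., Morris, R., and Samotij, W. (2015), ``Independent Sets in Hypergraphs,''
\emph{J. Amer. Math. Soc.}, 28.

Cover, T. M. (1965), ``Geometrical and Statistical Properties of Systems of Linear
Inequalities with Applications in Pattern Recognition,'' \emph{IEEE Trans. Electronic
Computers}, 14.

Devroye, L., Mehrabian, A., and Reddad, T. (2020), ``The Minimax Learning Rates of
Normal and Ising Undirected Graphical Models,'' \emph{Electron. J. Statist.}, 14;
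arXiv:1806.06887.

Dudley, R. M. (1978), ``Central Limit Theorems for Empirical Measures,'' \emph{Ann.
Probab.}, 6.

Erd\H{o}s, P., and Stone, A. H. (1946), ``On the Structure of Linear Graphs,''
\emph{Bull. Amer. Math. Soc.}, 52.

Frankl, P., and F\"uredi, Z. (1987), ``Colored Packing of Sets,'' \emph{Ann. Discrete
Math.}, 34.

Herrmann, D. J. L., and Janzing, D. (2003), ``Selection Criterion for Log-Linear
Models Using Statistical Learning Theory,'' arXiv:math/0302079.

Janzing, D., and Herrmann, D. J. L. (2003), ``Reliable and Efficient Inference of
Bayesian Networks from Sparse Data by Statistical Learning Theory,'' arXiv:cs/0309015.

Lauritzen, S. L. (1996), \emph{Graphical Models}, Oxford University Press.

Lawrence, J., and Weinberg, L. (1981), ``Unions of Oriented Matroids,'' \emph{Linear
Algebra Appl.}, 41.

Majewski, B. S., Wormald, N. C., Havas, G., and Czech, Z. J. (1996), ``A Family of
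Perfect Hashing Methods,'' \emph{Computer J.}, 39.

Nakamura, A., Schmitt, M., Schmitt, N., and Simon, H. U. (2005), ``Inner Product
Spaces for Bayesian Networks,'' \emph{J. Mach. Learn. Res.}, 6, 1383--1403.

Sauer, N. (1972), ``On the Density of Families of Sets,'' \emph{J. Combin. Theory
Ser.~A}, 13.

Saxton, D., and Thomason, A. (2015), ``Hypergraph Containers,'' \emph{Invent. Math.},
201; arXiv:1204.6595.

Zykov, A. A. (1949), ``On Some Properties of Linear Complexes,'' \emph{Mat. Sbornik},
24.
\endgroup

\end{document}
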